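\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{The Matrix-Vector Complexity of Linear Systems with an Approximate Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deflation and coarse correction rely on a coarse space that approximates the eigenvectors of the small eigenvalues of a symmetric positive definite matrix. We determine how many matrix-vector products are needed when this space may be used in an arbitrary way. Suppose that $r$ eigenvalues lie below $\tau\le1/2$ and have lower bounds $\ell_1,\dots,\ell_r$, that the others lie in $[\tau,1]$, and that the angle between the approximate and the exact coarse space is at most $\theta<\pi/2$. Put $\gamma=2\,\mathrm{artanh}\sqrt\tau$, $\Delta=\frac12\sum_i\log(1+\tau\sin^2\theta/\ell_i)$ and $L=\Delta+\log(1/\varepsilon)$. In exact arithmetic, the best randomized algorithm needs $\gamma^{-1}\bigl(L+O(r\log\frac{rL}{\tau\cos\theta})\bigr)$ products in the worst case to reach relative energy error $\varepsilon$. The lower bound assumes that $\varepsilon$ is at most a small constant times $r^{-10}$ and that the dimension exceeds a fixed polynomial in $rL/\tau$. Under the same assumptions, Krylov methods with the deflation, coarse correction or adapted deflation preconditioner pay at least $2\Delta$ instead of $\Delta$. The optimum is attained by enlarging the coarse space adaptively.
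\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and suppose that
$$Ax=b$$
is to be solved by an iterative method. A few small eigenvalues $\lambda_1,\dots,\lambda_r$ can dominate the cost. Their eigenvectors span the exact coarse space $\mathcal V$, which is rarely available. Usually one has only an approximation $\mathcal Z$, with an orthonormal basis $Z\in\mathbb{R}^{n\times r}$. From the projection matrix $E=Z^TAZ$ one forms the deflation, coarse correction and adapted deflation preconditioners
\begin{equation}\label{de:P}
P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T .
\end{equation}

These preconditioners are compared with each other in \cite{NV,TNVE}. Zhao \cite{Zhao} bounds the three preconditioned spectra in terms of the largest principal angle between $\mathcal Z$ and $\mathcal V$, and observes that all three methods slow down as the angle grows. A first order sensitivity analysis is given in \cite{GG}, a sharper bound for $P_D$ in \cite{KR}, and an analysis for perturbed matrices in \cite{DGMO}. Each of these results concerns particular methods. They leave open how much of the slowdown is caused by the method, and how much is forced by the error in the coarse space. This paper answers that question.

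Fix $r\ge1$, numbers $0<\ell_1\le\dots\le\ell_r<\tau\le1/2$, an angle $\theta\in[0,\pi/2]$ and a tolerance $0<\varepsilon\le1/e$. We call a pair $(A,Z)$ \emph{admissible} if
$$\lambda_i\ge\ell_i\ \ (i\le r),\qquad \lambda_r<\tau\le\lambda_{r+1},\qquad\lambda_n\le1,\qquad\angle(\mathcal Z,\mathcal V)\le\theta .$$
An algorithm receives these parameters, $Z$ and $b$. It accesses $A$ only through products $v\mapsto Av$, which it may choose adaptively and at random. Arithmetic is exact, and any other measurable computation is free. With $x_*=A^{-1}b$, the algorithm succeeds if its output $x$ satisfies
\begin{equation}\label{de:success}
\|x-x_*\|_A\le\varepsilon\|x_*\|_A .
\end{equation}
Let $Q$ be the least number of products with which some algorithm succeeds with probability at least $1/2$ for every admissible pair and every $b$. Define
\begin{gather*}
\gamma=\log\frac{1+\sqrt\tau}{1-\sqrt\tau},\qquad
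\Delta=\frac12\sum_{i=1}^r\log\Bigl(1+\frac{\tau\sin^2\theta}{\ell_i}\Bigr),\qquad L=\Delta+\log\frac1\varepsilon,\\
M=\frac{100\,rL}{\tau},\qquad\omega=\min\Bigl\{\sqrt n,\frac1{\cos\theta}\Bigr\}.
\end{gather*}
Here $e^{-\gamma}$ is the convergence factor of deflation with the exact coarse space, and $2\sqrt\tau\le\gamma\le2$. Logarithms are natural, unmarked norms are Euclidean or spectral, and all constants in $O(\cdot)$ are absolute.

Our main result is that
\begin{equation}\label{eq:main}
L-O(r\log M)\ \le\ \gamma Q\ \le\ L+O(r\log(\omega M)).
\end{equation}
The lower bound requires $\varepsilon\le c_0r^{-10}$ and $n\ge M^{c_1}$, with absolute constants $c_0,c_1>0$. The error terms are doubly logarithmic in $1/\ell_i$ and $1/\varepsilon$. Thus (\ref{eq:main}) determines $Q$, including its leading constant, whenever $L$ is large compared with $r\log(\omega M)$. The price of the inexact coarse space is $\Delta/\gamma$ products, and it is a sum over the small eigenvalues. We also prove that each preconditioner in (\ref{de:P}) pays at least twice this price in the worst case.

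Lower bounds for deterministic solvers go back to \cite{NY}. For randomized solvers, a nearly tight bound in terms of the condition number is proved in \cite{BHSW}. The order of the classical conjugate gradient (CG) bound is shown to be optimal in \cite{DEM}; see also \cite{Shamir,CEMMU}. The paper \cite{DEM} also treats large outlying singular values, and general spectral sets with unrestricted multiplicities. We know of no earlier sharp bound for a prescribed number of small eigenvalues, or for solvers that are given approximate eigenvectors.

Several ingredients come from earlier work. Our algorithm relaxes a random vector and adds the result to the coarse space, as in adaptive smoothed aggregation \cite{aSA}, and it uses Chebyshev filters, as in \cite{GRT}. What is new there is the stopping rule and the sharp count. The lower bound uses the description of a queried Wishart matrix from \cite{BHSW}. A determinant potential was used for eigenvector lower bounds in \cite{SER}. The main new step is Lemma \ref{le:resolve}, which forces a solver for a single right-hand side to resolve every direction of the exact coarse space.

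Section 2 gives the algorithm and the upper bound in (\ref{eq:main}). Section 3 proves the lower bound. Section 4 compares the optimum with the preconditioners (\ref{de:P}), and shows that $\omega$ cannot be omitted from (\ref{eq:main}).

\section{Enlargement of the approximate coarse space}
We begin with some standard facts on deflation; see \cite{KR}. Let $\mathcal Y$ be a subspace with basis $Y$ and orthogonal projector $\Pi_{\mathcal Y}$. Let $S_{\mathcal Y}$ be the restriction to $\mathcal Y^\perp$ of
$$A-AY(Y^TAY)^{-1}Y^TA .$$
This is a Schur complement of $A$. Hence $S_{\mathcal Y}\le I$, its inverse is the compression of $A^{-1}$ to $\mathcal Y^\perp$, and enlarging $\mathcal Y$ amounts to taking a further Schur complement. The eigenvalues of $S_{\mathcal Z}$ are the nonzero eigenvalues of $P_DA$. Once $AY$ is stored, a product with $S_{\mathcal Y}$ costs one product with $A$. Solving the reduced system to relative energy error $\varepsilon$ gives (\ref{de:success}) without further products.

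Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $S_{\mathcal Z}$, and put
$$\Phi=\sum_{\mu_i<\tau}\log(\tau/\mu_i).$$

\begin{lemma}\label{le:angle}
If $(A,Z)$ is admissible, then $S_{\mathcal Z}$ has at most $r$ eigenvalues below $\tau$, and $\Phi\le2\Delta$.
\end{lemma}
\begin{proof}
Let $V$ hold orthonormal eigenvectors for $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, and let $Z_\perp$ be an orthonormal basis of $\mathcal Z^\perp$. From $A^{-1}\le\tau^{-1}I+V\Lambda^{-1}V^T$ we get
$$\tau S_{\mathcal Z}^{-1}\le I+\tau(Z_\perp^TV)\Lambda^{-1}(Z_\perp^TV)^T .$$
The last term has rank at most $r$. Since $\|Z_\perp^TV\|\le\sin\theta$, its $i$th largest eigenvalue is at most $\tau\sin^2\theta/\ell_i$.
\end{proof}

The next estimate is due to Axelsson and Lindskog \cite{AL}.

\begin{lemma}\label{le:AL}
Let $S\le I$ be SPD with at most $r$ eigenvalues below $\sigma\in(0,1)$, and let $\varpi$ be their product. Then CG reduces the energy error by the factor $\varepsilon$ within $r+\lceil\log(2/(\varepsilon\varpi))/(2\,\mathrm{artanh}\sqrt\sigma)\rceil$ steps.
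\end{lemma}
\begin{proof}
Multiply the Chebyshev residual polynomial for $[\sigma,1]$ by a factor $1-\lambda/\mu$ for each eigenvalue $\mu<\sigma$. This factor is bounded by $1/\mu$ in modulus on $[\sigma,1]$.
\end{proof}

Applied to deflated CG, the two lemmas give
\begin{equation}\label{eq:dcg}
\gamma Q\le2\Delta+\log(1/\varepsilon)+O(r\log M).
\end{equation}
To remove the factor two, we deflate the remaining small eigenvalues one at a time. The vector used for this need not be close to an eigenvector. It only has to have little weight on the large eigenvalues, compared with its energy.

\begin{lemma}\label{le:one}
Let $S\le I$ be SPD with at most $j$ eigenvalues below $\sigma$. Write $u=u_l+u_h$, where $u_l$ and $u_h$ belong to the invariant subspaces of the eigenvalues $<\sigma$ and $\ge\sigma$. Suppose that $\|u_h\|\le\beta$ and $\|u\|_S\ge M\beta>0$. Then $j\ge1$, and the Schur complement $S'$ of $S$ on $u^\perp$ has at most $j-1$ eigenvalues below $\sigma'$, where $1/\sigma'=1/\sigma+1/(M^2-1)$.
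\end{lemma}
\begin{proof}
We have $\|u_l\|_S^2\ge(M^2-1)\beta^2>0$. So the vectors $x=\alpha u_l+x_h$, with $x_h$ in the upper invariant subspace, form a subspace of codimension at most $j-1$. On this subspace the Cauchy--Schwarz inequality gives
$$\|(I-\Pi_u)x\|\le\|x-\alpha u\|\le\frac{\|x_h\|_S}{\sqrt\sigma}+\frac{\|\alpha u_l\|_S}{\sqrt{M^2-1}}\le\frac{\|x\|_S}{\sqrt{\sigma'}} .$$
Hence $S^{-1/2}(I-\Pi_u)S^{-1/2}$ has at most $j-1$ eigenvalues above $1/\sigma'$. Its nonzero eigenvalues are those of $(I-\Pi_u)S^{-1}(I-\Pi_u)$, that is, those of $S'^{-1}$.
\end{proof}

Good starting vectors can be found in the space $\mathcal R_{\mathcal Y}=(I-\Pi_{\mathcal Y})A\mathcal Y$. This makes the bound independent of $n$ when $\theta<\pi/2$.

\begin{lemma}\label{le:start}
Let $(A,Z)$ be admissible and $\mathcal Y\supseteq\mathcal Z$. If $v$ is a unit eigenvector of $S_{\mathcal Y}$ with eigenvalue $\mu$, then $\|\Pi_{\mathcal R_{\mathcal Y}}v\|^2\ge\tau\cos^2\theta-\mu$.
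\end{lemma}
\begin{proof}
Since $v\perp\mathcal Z$, we have $\|V^Tv\|\le\sin\theta$, and so $v^TAv\ge\tau\cos^2\theta$. The vector $v'=\Pi_{\mathcal R_{\mathcal Y}}v$ satisfies $Y^TAv'=Y^TAv$. Therefore
$$v^TAv-\mu=v'^TAY(Y^TAY)^{-1}Y^TAv'\le v'^TAv'\le\|v'\|^2,$$
which is the assertion.
\end{proof}

We shall use the elementary estimate
\begin{equation}\label{eq:sphere}
\Pr(|g^Tv|\le t\|v\|)\le t\sqrt m
\end{equation}
for a fixed nonzero $v\in\mathbb{R}^m$ and $g$ uniform on the unit sphere of $\mathbb{R}^m$.

Put $\tau'=\tau/(1+1/M)$ and $\gamma'=2\,\mathrm{artanh}\sqrt{\tau'}$. Since $d\log\gamma/d\log\tau\le1$ for $\tau\le1/2$, we have $\gamma\le(1+1/M)\gamma'$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
$$t_k(\lambda)=T_k\Bigl(\frac{1+\tau'-2\lambda}{1-\tau'}\Bigr),\qquad\beta_k=\frac1{t_k(0)}\le2e^{-k\gamma'},\qquad p_k=\beta_kt_k .$$
Then $|p_k|\le\beta_k$ on $[\tau',1]$. All zeros of $p_k$ exceed $\tau'$, so $p_k(\mu)\ge1-k\mu/\tau'$ on $[0,\tau']$. Finally, put $\Omega=\omega M^2$ and $\mu_*=\omega^{-2}M^{-10}$.

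\medskip
\noindent{\bf Algorithm.} Compute $AZ$ and set $\mathcal Y=\mathcal Z$. Repeat the following stage at most $r$ times, with $S=S_{\mathcal Y}$.
\begin{enumerate}
\item Draw a uniform unit vector $g$ from $\mathcal R_{\mathcal Y}$ if $\omega=1/\cos\theta$, and from $\mathcal Y^\perp$ otherwise. If that space is zero, end the enlargement.
\item For $k=0,1,\dots$, compute $u_k=p_k(S)g$ and $Su_k$ by the three-term recurrence. If $\|u_k\|<1/\Omega$, end the enlargement. Otherwise, if $\|u_k\|_S\ge M\beta_k$, accept $u_k$, add it to $\mathcal Y$ and finish the stage.
\end{enumerate}
Then apply CG to the reduced system with $S_{\mathcal Y}$, for the number of steps given by Lemma \ref{le:AL} with $\sigma=\tau'$ and $\varpi=\mu_*^r$.
\medskip

\begin{theorem}\label{th:upper}
For every admissible pair and every $b$, with probability at least $0.99$ the algorithm achieves (\ref{de:success}) with $q$ products, where
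$$\gamma q\le\tfrac12\Phi+\log(1/\varepsilon)+O(r\log(\omega M)).$$
In particular, $\gamma Q\le L+O(r\log(\omega M))$.
\end{theorem}
\begin{proof}
Define $\tau_j$ by $1/\tau_j=1/\tau+j/(M^2-1)$, so that $\tau_j\ge\tau'$ for $j\le r$. By Lemmas \ref{le:angle} and \ref{le:one}, after $j$ acceptances $S$ has at most $r-j$ eigenvalues below $\tau_j$.

Suppose that a stage reaches step $k$. Then $\|t_i(S)g\|_S<M$ for all $i<k$. The argument of $T_k$ is bounded by $3$ in modulus for $\lambda\in[0,1]$, so the recurrence gives $\|t_k(S)g\|_S\le7M$. If also $\|u_k\|\ge1/\Omega$, then the Rayleigh quotient $\vartheta$ of $u_k$ for $S$ satisfies
\begin{equation}\label{eq:stage}
e^{k\gamma'}\le14M\Omega/\sqrt\vartheta .
\end{equation}
In particular, every stage terminates. A stage that ends at step $k$ costs $k+1$ products, and these include $Au_k$.

Let $U$ hold the $J\le r$ accepted vectors, normalized. They are orthonormal. Their Rayleigh quotients $\vartheta_1,\dots,\vartheta_J$ at the time of acceptance are the successive pivots of Gaussian elimination on $U^TS_{\mathcal Z}U$. By interlacing,
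$$\vartheta_1\cdots\vartheta_J=\det(U^TS_{\mathcal Z}U)\ge\mu_1\cdots\mu_J\ge\tau^re^{-\Phi}.$$
By (\ref{eq:stage}), the accepted stages together cost at most $(\frac12\Phi+O(r\log(\omega M)))/\gamma'$ products.

We next show that the enlargement is unlikely to end too early. Consider a stage in which the smallest eigenvalue $\mu$ of $S$ is at most $\mu_*$, and let $v$ be a unit eigenvector for it. Lemma \ref{le:start} shows that the sampling space is nonzero. Since $\dim\mathcal R_{\mathcal Y}\le2r$, the same lemma and (\ref{eq:sphere}) give, for either choice of that space,
$$\Pr(|g^Tv|\le2/\Omega)\le\frac{4\omega\sqrt{r/\tau}}{\Omega}\le\frac1{100r}.$$
If the enlargement ends at step $k$ of this stage, then $k\ge1$ and (\ref{eq:stage}) holds at step $k-1$. Hence $k\gamma'\le e^{k\gamma'}\le104M\Omega/\sqrt\mu$. As $\gamma'\tau'\ge\tau^2\ge10^4/M^2$, it follows that
$$k\mu/\tau'\le\tfrac12M^3\Omega\sqrt\mu\le\tfrac12 .$$
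Thus $1/\Omega>\|u_k\|\ge p_k(\mu)|g^Tv|\ge|g^Tv|/2$, which is the unlikely event above.

With probability at least $0.99$ this happens in no stage. The final $S$ then has no eigenvalue below $\mu_*$, and at most $r$ below $\tau'$. By (\ref{eq:stage}), a last stage without acceptance costs $O(\log(\omega M))/\gamma'$ products. By Lemma \ref{le:AL}, CG succeeds with $(\log(1/\varepsilon)+O(r\log(\omega M)))/\gamma'$ products. We add these counts and use $\gamma\le(1+1/M)\gamma'$ and $L\le M$. Stopping the algorithm when it exceeds the resulting bound, with $\Phi$ replaced by $2\Delta$, gives the statement about $Q$.
\end{proof}

The enlarged space has dimension at most $2r$ and does not depend on $b$. If several systems with the same matrix are solved, the term $\frac12\Phi$ is paid only once.

\section{Lower bound for arbitrary algorithms}
In this section we show that no algorithm improves the leading term of Theorem \ref{th:upper}.

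\begin{theorem}\label{th:lower}
There are absolute constants $c_0,c_1>0$ such that, if $\varepsilon\le c_0r^{-10}$ and $n\ge M^{c_1}$, then
$$\gamma Q\ge\Delta+\log(1/\varepsilon)-O(r\log M).$$
This remains true if the algorithm is given $AZ$ at no cost.
\end{theorem}

The proof follows the volume of a block of residuals. One product can reduce this volume by little more than the factor $e^{-\gamma}$, whereas a successful algorithm must reduce it by about $e^{-L}$.

\subsection{Residual volumes for a Wishart matrix}
For $\nu>N$ and $\varsigma>0$, let $\mathbb W(N,\nu)$ be the law of $\varsigma XX^T$, where $X\in\mathbb{R}^{N\times\nu}$ has independent standard normal entries. Let a deterministic algorithm query $B\sim\mathbb W(N,\nu)$ at $y_1,\dots,y_k$, where $k<N$. We may assume that the queries are orthonormal. Put $Y_j=(y_1,\dots,y_j)$, and let $B_j$ be the Schur complement of $B$ on the orthogonal complement of the range of $Y_j$. Write
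$$B_{j-1}y_j=a_j(y_j+h_j),\qquad Y_j^Th_j=0 .$$
The following is a rectangular form of the key lemma of \cite{BHSW}.

\begin{lemma}\label{le:wishart}
Given the first $j-1$ answers, $h_j$ has the law of $g/\chi$. Here $g$ is standard normal in the $(N-j)$-dimensional space $\ker Y_j^T$, and $\chi^2$ is an independent chi-square variable with $\nu-j+1$ degrees of freedom. Given the first $j$ answers, $B_j\sim\mathbb W(N-j,\nu-j)$.
\end{lemma}
\begin{proof}
Use induction, and condition on the first $j-1$ answers. They determine $y_j$ and $BY_{j-1}(Y_{j-1}^TBY_{j-1})^{-1}Y_{j-1}^TB$. So the next answer carries the same information as $(a_j,h_j)$. By rotation invariance, in an orthonormal basis that starts with $y_j$ we may write $B_{j-1}=\varsigma XX^T$, with $X$ standard normal of size $(N-j+1)\times(\nu-j+1)$. Let $x^T$ be the first row of $X$ and $X'$ the other rows. Then
$$a_j=\varsigma\|x\|^2,\qquad h_j=X'x/\|x\|^2,\qquad B_j=\varsigma X'(I-\Pi_x)X'^T .$$
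Given $x$, the vector $X'x/\|x\|$ and the restriction of $X'$ to $x^\perp$ are independent and standard normal.
\end{proof}

Let $C\in\mathbb{R}^{N\times d}$ be fixed, of rank $d$. Its Galerkin residual and the Gram matrix of that residual are
$$R_j=C-BY_j(Y_j^TBY_j)^{-1}Y_j^TC,\qquad\Gamma_j=R_j^TR_j .$$
Both are determined by the first $j$ answers.

\begin{lemma}\label{le:volume}
There is an absolute constant $c>0$ with the following property. If $0<\eta<N/\nu$ and $k+d\le c\eta N$, then $\Gamma_k$ is almost surely nonsingular, and
\begin{equation}\label{eq:volume}
\det\Gamma_k\ge(N/\nu-\eta)^k\det(C^TC)
\end{equation}
except with probability $O(ke^{-c\eta^2N})$.
\end{lemma}
\begin{proof}
The residual is characterized by $Y_j^TR_j=0$ and $\mathrm{range}(C-R_j)\subseteq\mathrm{range}(BY_j)$. Hence
$$R_j=R_{j-1}-(y_j+h_j)y_j^TR_{j-1}.$$
The ratio $\det\Gamma_j/\det\Gamma_{j-1}$ depends on $R_{j-1}$ only through its range. So we may take its columns to be orthonormal, with all but the first orthogonal to $y_j$. Write the first column as $\cos\phi\,y_j+\sin\phi\,u$, where $u$ is a unit vector orthogonal to $Y_j$ and to the other columns. The update replaces it by $\sin\phi\,u-\cos\phi\,h_j$ and leaves the other columns unchanged. Let $h'$ be the component of $h_j$ orthogonal to $u$ and to those columns. Then
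$$\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=\cos^2\phi\,\|h'\|^2+(\sin\phi-\cos\phi\;u^Th_j)^2\ge\min\{1,\|h'\|^2\}-|u^Th_j| .$$
By Lemma \ref{le:wishart}, the ratio is almost surely positive. Moreover, conditionally on the past, $\|h'\|^2$ has the law of $\chi^2_{N-j-d}/\chi^2_{\nu-j+1}$, and $u^Th_j$ has the law of a standard normal variable divided by $\chi_{\nu-j+1}$. The usual tail bounds give $\|h'\|^2\ge N/\nu-\eta/2$ and $|u^Th_j|\le\eta/2$, except with probability $O(e^{-c\eta^2N})$. A union bound over $j$ completes the proof.
\end{proof}

\subsection{A random admissible problem}
Put $\rho=e^{-\gamma}$, so that $\rho>0.171$ and $(1-\rho)/(1+\rho)=\sqrt\tau$. With $c_1$ sufficiently large, choose
\begin{gather*}
\eta=M^{-2},\qquad N=\lceil M^{c_1-1}\rceil,\qquad\nu=\lceil N/(\rho-2\eta)^2\rceil,\qquad\varsigma=\frac1{\nu(1+\rho)^2},\\
\kappa=20(r+1)^2,\qquad\zeta=\eta\tau\sin\theta .
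\end{gather*}
Then $N<\nu\le40N$, $N/\nu\ge\rho^2-5\eta$ and $4\kappa\le M^2$. Let $s$ be the number of indices with $\ell_i\le M^{-8}\sin^2\theta$, and put $d=s+1$. Let $D$ be the diagonal matrix of order $s$ with $D_{ii}^2=4\kappa\ell_i$. Let $C\in\mathbb{R}^{N\times d}$ have orthogonal columns, of lengths $\zeta/D_{ii}$ for $i\le s$ and $\sqrt\tau$ for $i=d$.

For $i\le s$ we have $M^{-7}\tau\sin^2\theta/\ell_i\le\zeta^2/D_{ii}^2\le e^{2\Delta}$. Each index $i>s$ contributes at most $8\log M$ to $2\Delta$. Consequently,
\begin{equation}\label{eq:initial}
\log\det(C^TC)\ge2\Delta-9r\log M,\qquad\|C\|^2\le e^{2\Delta}.
\end{equation}

Let $B\sim\mathbb W(N,\nu)$. Independently, let $\Theta$ be a $d\times d$ SPD matrix with density $f_0$ proportional to $e^{-\mathrm{tr}\,\Theta}$, with respect to Lebesgue measure on the upper triangular entries. This is also a Wishart law \cite[Section 3.2]{Muirhead}. Its normalizing constant is the multivariate gamma function of order $d$ at $(d+1)/2$. This number is at least one, so $f_0\le1$. The trace of $\Theta$ has mean $d(d+1)/2$. The ordered eigenvalues $\sigma_1\le\dots\le\sigma_d$ have density proportional to $e^{-\sum\sigma_i}\prod_{i<j}(\sigma_j-\sigma_i)$. Hence $\sigma_1$ is exponential with rate $d$ and is independent of the gaps $\sigma_j-\sigma_1$. Its eigenvector is uniform on the sphere, up to sign, and is independent of the eigenvalues.

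Define
$$F=\Theta+C^TB^{-1}C,\qquad
\hat A=\begin{pmatrix}B&C\\C^T&F\end{pmatrix}=\begin{pmatrix}\tilde A&\tilde b\\\tilde b^T&F_{dd}\end{pmatrix},$$
where the second partition separates the last row and column. With $\tilde D=\mathrm{diag}(I_N,D)$, put $A_0=\tilde D\tilde A\tilde D$ and
$$A=\mathrm{diag}(A_0,\ell_{s+1},\dots,\ell_r,I_{n-N-r}),\qquad b=\begin{pmatrix}\tilde D\tilde b\\0\end{pmatrix}.$$
Let $Z$ consist of the coordinate vectors with indices $N+1,\dots,N+r$. Let $\mathcal G$ be the event
$$\tau I\le B\le(1-\eta/2)I,\qquad\kappa^{-1}I\le\Theta\le\kappa I .$$

\begin{lemma}\label{le:admissible}
The event $\mathcal G$ has probability at least $4/5$, and on $\mathcal G$ the pair $(A,Z)$ is admissible.
\end{lemma}
\begin{proof}
The singular values of an $N\times\nu$ standard normal matrix lie within $\sqrt N+t$ of $\sqrt\nu$, except with probability $2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. The choice $t=\eta\sqrt\nu$ gives the bounds on $B$. The bounds on $\Theta$ fail with probability at most $(d^2+d)/\kappa\le1/10$.

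Assume $\mathcal G$. Let $C_1$ be the first $s$ columns of $C$, and let $\Theta_1$ be the leading $s\times s$ block of $\Theta$. With $K=B^{-1}C_1D$,
$$A_0=\begin{pmatrix}I&0\\K^T&I\end{pmatrix}\begin{pmatrix}B&0\\0&D\Theta_1D\end{pmatrix}\begin{pmatrix}I&K\\0&I\end{pmatrix}.$$
Here $\|C_1D\|\le\zeta$, $\|K\|\le\eta$ and $\|D\Theta_1D\|\le4\kappa^2M^{-8}\le\eta^2$. Therefore
$$\|A_0\|\le(1-\eta/2)(1+\eta^2)+\eta^2\le1 .$$
The triangular factors have inverses of norm at most $2$, so $\lambda_i(A_0)\ge\lambda_i(D\Theta_1D)/4\ge\ell_i$ for $i\le s$. Interlacing with the two diagonal blocks of $A_0$ gives $\lambda_{s+1}(A_0)\ge\tau$ and $\lambda_s(A_0)\le\zeta^2/\tau+\eta^2\le\tau/2$.

Partition the orthonormal eigenvectors of the $s$ small eigenvalues into the first $N$ rows $V_1$ and the last $s$ rows $V_2$. They satisfy $BV_1+C_1DV_2=V_1\Lambda_0$, where $\|\Lambda_0\|\le\tau/2$. Hence $\tau\|V_1\|\le\zeta+\tau\|V_1\|/2$, and $\|V_1\|\le2\zeta/\tau\le\sin\theta$. The other $r-s$ small eigenvalues of $A$ are $\ell_{s+1},\dots,\ell_r$, and their eigenvectors are columns of $Z$.
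\end{proof}

\subsection{Unresolved directions}
We reveal $F$ to the algorithm. This determines $b$ and $AZ$, and a product with $A$ can then be simulated by one product with $B$. Consider a deterministic algorithm that knows $F$ and makes $k\le M$ orthonormal queries to $B$. Write $Y=Y_k$, $R=R_k$, $\Gamma=\Gamma_k$ and $G=R^TB^{-1}R$. On $\mathcal G$ we have $G\ge\Gamma$.

The matrices $F$ and $B$ are dependent. Their joint law is
\begin{equation}\label{eq:joint}
f_0(F-C^TB^{-1}C)\ \mathbb W(N,\nu)(dB)\ dF .
\end{equation}
We therefore apply Lemmas \ref{le:wishart} and \ref{le:volume} for each fixed value of $F$, and insert the weight $f_0$ afterwards. On $\mathcal G$, the entries of $F$ are bounded by $\kappa+e^{2\Delta}/\tau\le e^M/2$. So $F$ lies in a box of volume at most $e^{M^3}$. Since $f_0\le1$,
\begin{equation}\label{eq:transfer}
\Pr\bigl(\mathcal G\text{ holds and (\ref{eq:volume}) fails}\bigr)\le e^{M^3}\,O\bigl(Me^{-cN/M^4}\bigr)\le1/20
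\end{equation}
if $c_1$ is large enough.

Let $w$ be a unit eigenvector for the largest eigenvalue of $\Gamma$, chosen measurably. If that eigenvalue is large, the algorithm can hardly detect a change of $\Theta$ by a multiple of $ww^T$. The next lemma shows that the algorithm cannot make this direction irrelevant to the solution. We write $e_d$ for the last coordinate vector of $\mathbb{R}^d$.

\begin{lemma}\label{le:resolve}
For $\delta>0$, let $\mathcal A$ be the event that $\mathcal G$ holds, $\|\Gamma\|\ge\nu\kappa$ and $|w^T\Theta^{-1}e_d|\le\delta$. Then $\Pr(\mathcal A)\le3\kappa^2d^{3/2}\delta$.
\end{lemma}
\begin{proof}
Condition on $F$ and on all the answers. This fixes $R$, $\Gamma$, $w$ and
$$\Theta+G=F-C^TY(Y^TBY)^{-1}Y^TC .$$
The columns of $R$ are orthogonal to $Y$, so $G=R^TB_k^{-1}R$. Without the weight $f_0$ in (\ref{eq:joint}), the matrix $B_k$ has law $\mathbb W(N-k,\nu-k)$. By \cite[Theorem 3.2.11]{Muirhead}, $G^{-1}$ is then Wishart with $\nu-N+d$ degrees of freedom and scale matrix $\varsigma\Gamma^{-1}$. With the weight restored, the conditional density of $\Theta$ is therefore
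$$f(\Theta)\ \propto\ e^{-\mathrm{tr}\,\Theta}\,(\det G)^{-a}\exp\Bigl(-\frac{\mathrm{tr}(\Gamma G^{-1})}{2\varsigma}\Bigr),\qquad a=\frac{\nu-N+2d+1}2\le\nu,$$
on the set where $\Theta$ and $G$ are positive definite.

Take a point of $\mathcal A$, and replace $\Theta$ by an SPD matrix $\Theta-tww^T$ with $0\le t\le\kappa$. Then $G$ becomes $G+tww^T$, and the first and third factors do not decrease. Since $w^TG^{-1}w\le w^T\Gamma^{-1}w\le1/(\nu\kappa)$, the second factor is multiplied by at least $(1+1/\nu)^{-\nu}$. Thus
\begin{equation}\label{eq:density}
f(\Theta-tww^T)\ge f(\Theta)/3 .
\end{equation}

Put $\xi=1/(w^T\Theta^{-1}w)$ and $z=\xi\Theta^{-1}w$. By the Sherman--Morrison formula, adding $tww^T$ to $\Theta$ adds $t$ to $\xi$ and does not change $z$. The SPD part of this line is $\xi>0$. On $\mathcal A$ we have $1/\kappa\le\xi\le\kappa$ and $|e_d^Tz|\le\kappa\delta$. For $0<\beta<1/\kappa$, integration of (\ref{eq:density}) along the lines parallel to $ww^T$ gives
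\begin{equation}\label{eq:lines}
\Pr(\mathcal A)\le\frac{3\kappa}\beta\Pr\bigl(\xi\le\beta,\ |e_d^Tz|\le\kappa\delta\bigr).
\end{equation}
This holds conditionally, and hence also unconditionally.

We bound the last probability by that of an event which involves $\Theta$ alone. Since $w^Tz=1$ and $z^T\Theta z=\xi$, the event in (\ref{eq:lines}) provides a unit vector $u=z/\|z\|$ with $u^T\Theta u\le\beta$ and $|e_d^Tu|\le\kappa\delta$. In particular $\sigma_1\le\beta$. Unless $d\ge2$ and $\sigma_2-\sigma_1<\sqrt\beta$, the vector $u$ is within $2\beta^{1/4}$ of a unit eigenvector for $\sigma_1$. The independence properties of $\Theta$ and (\ref{eq:sphere}) therefore give
$$\Pr\bigl(\xi\le\beta,\ |e_d^Tz|\le\kappa\delta\bigr)\le d\beta\,\bigl(\sqrt d\,\kappa\delta+o(1)\bigr)\qquad(\beta\to0).$$
Letting $\beta\to0$ in (\ref{eq:lines}) proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
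Let an algorithm succeed as required with $q$ products. We may assume $q\le L/\gamma$, so that $k=q+1\le M$. Run it on the random problem above. By Lemma \ref{le:admissible}, we can fix its random choices so that $\mathcal G$ and (\ref{de:success}) hold together with probability at least $2/5$.

Discarding the decoupled coordinates of the output does not increase the error, and the scaling by $\tilde D$ preserves energy norms. We thus obtain an approximation $\tilde x$ to $\tilde x_*=\tilde A^{-1}\tilde b$ with relative energy error at most $\varepsilon$. Write
$$\hat x=\begin{pmatrix}-\tilde x\\1\end{pmatrix}=\begin{pmatrix}-u\\y\end{pmatrix},\qquad u\in\mathbb{R}^N,\quad y\in\mathbb{R}^d,\quad e_d^Ty=1 .$$
We use the $k$th query to ensure that $u$ lies in the range of $Y$. The two partitions of $\hat A$ give
$$\|\tilde x-\tilde x_*\|_{\tilde A}^2+F_{dd}-\|\tilde x_*\|_{\tilde A}^2=\hat x^T\hat A\hat x=y^T\Theta y+\|B^{-1}Cy-u\|_B^2 .$$
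The minimum over all $\tilde x$ is $\sigma_*=1/(e_d^T\Theta^{-1}e_d)=F_{dd}-\|\tilde x_*\|^2_{\tilde A}$. It is attained with $y_*=\sigma_*\Theta^{-1}e_d$. For fixed $y$, the minimum of the last term over $u$ in the range of $Y$ is $y^TGy$. On $\mathcal G$ we have $\sigma_*\ge1/\kappa$ and $\|\tilde x_*\|^2_{\tilde A}\le F_{dd}\le\kappa+1$. Hence success implies
\begin{equation}\label{eq:small}
\|y-y_*\|_\Theta^2+y^T\Gamma y\le2\kappa\varepsilon^2 .
\end{equation}

Suppose in addition that $\|\Gamma\|\ge\nu\kappa$. Then (\ref{eq:small}) gives $|w^Ty|\le\sqrt2\,\varepsilon$ and $\|y-y_*\|\le\sqrt2\,\kappa\varepsilon$, so
$$|w^T\Theta^{-1}e_d|=|w^Ty_*|/\sigma_*\le3\kappa^2\varepsilon .$$
By Lemma \ref{le:resolve}, this case has probability at most $9\kappa^4d^{3/2}\varepsilon$. That is at most $1/20$ if $c_0$ is small enough.

In view of (\ref{eq:transfer}), with positive probability (\ref{eq:volume}), (\ref{eq:small}) and $\|\Gamma\|<\nu\kappa$ all hold. Since $\|y\|\ge1$, the smallest eigenvalue of $\Gamma$ is then at most $2\kappa\varepsilon^2$. Therefore
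$$(\rho^2-6\eta)^k\det(C^TC)\le\det\Gamma\le(\nu\kappa)^s\,2\kappa\varepsilon^2 .$$
We take logarithms and use (\ref{eq:initial}) and $k\eta\le1$. This gives
$$2\gamma k\ge2\Delta+2\log(1/\varepsilon)-O(r\log M),$$
and the theorem follows.\endproof

Since $AZ$ and $E$ were available at no cost, no other way of inverting or modifying the projection matrix can avoid the term $\Delta$. For $\theta=0$, the theorem shows that the rate $\gamma$ of exact deflation is itself optimal.

\section{Comparison with the three preconditioners}
\subsection{Block diagonal matrix}
With a zero initial guess, the error after at most $k$ steps of a Krylov method preconditioned by $P=P_C$ or $P=P_A$ has the form $p(PA)x_*$, where $\deg p\le k$ and $p(0)=1$. For $P=P_D$, after the coarse component of the solution has been added, it has the form $P_D^Tp(P_DA)x_*$. This covers CG, MINRES and GMRES.

\begin{theorem}\label{th:three}
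Let $P$ be one of $P_D$, $P_C$, $P_A$, let $\varepsilon\le r^{-3/2}/6$ and let $n\ge M$. Suppose that a Krylov method preconditioned by $P$ achieves (\ref{de:success}) within $k\ge1$ steps for every admissible pair and every $b$. Then
\begin{equation}\label{eq:twice}
\gamma k\ge2\Delta+\log(1/\varepsilon)-O(r\log M).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $k\le2L/\gamma$, so that $2r+k+1\le M$. Let $s$ be the number of indices with $i^2\ell_i\le\tau\sin^2\theta/8$, and put $m_i=i^2\ell_i/\sin^2\theta$ for $i\le s$. Then
\begin{equation}\label{eq:mi}
\sum_{i\le s}\log(\tau/m_i)\ge2\Delta-O(r\log M).
\end{equation}

Consider a block $\mathrm{diag}(\lambda,\tau)$ with $0<\lambda\le\tau\sin^2\theta/2$ and coarse vector $z=(\cos\theta,\sin\theta)^T$. Its projection matrix is $E=\lambda\cos^2\theta+\tau\sin^2\theta$. Both $P_DA$ and $P_AA$ have the eigenvalue $\lambda\tau/E$, with a left eigenvector orthogonal to $z$. The matrix $P_CA$ is self-adjoint in the energy inner product. Its determinant is $(1+E)\lambda\tau/E$, and its larger eigenvalue lies in $[1+E,2]$. In all three cases, $PA$ has an eigenvalue in $[\lambda/(4\sin^2\theta),\lambda/\sin^2\theta]$ that depends continuously on $\lambda$. For each $i\le s$, we can therefore choose $\lambda\ge\ell_i$ so that this eigenvalue is $m_i$.

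Let $A$ be the direct sum of these $s$ blocks, the scalars $\ell_{s+1},\dots,\ell_r$, the scalars $\alpha_0,\dots,\alpha_k$ and an identity matrix. Here the $\alpha_j$ are the extreme points in $[\tau,1]$ of
$$t(\lambda)=T_k\Bigl(\frac{1+\tau-2\lambda}{1-\tau}\Bigr).$$
Let $Z$ consist of the $s$ vectors $z$ and the eigenvectors for $\ell_{s+1},\dots,\ell_r$. This pair is admissible.

In the $i$th block, let $v_i$ be the left eigenvector for $m_i$, with $\|v_i\|_{A^{-1}}=1$. Choose $x_*$ equal to $A^{-1}v_i/\sqrt r$ in that block. Give it energy $1/(k+1)$ in the coordinate of each $\alpha_j$, and let it vanish elsewhere. Then $\|x_*\|_A^2\le2$. We test the error against $v_i$, noting that $P_Dv_i=v_i$ when $P=P_D$. Success then implies
\begin{equation}\label{eq:values}
|p(m_i)|\le\sqrt{2r}\,\varepsilon,\qquad|p(\alpha_j)|\le\sqrt{2(k+1)}\,\varepsilon .
\end{equation}

Since $m_j/m_i\ge j^2/i^2$ for $j>i$, the $i$th Lagrange polynomial for the nodes $m_1,\dots,m_s$ is bounded at zero by
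$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(s!)^2}{(s-i)!\,(s+i)!}\le2 .$$
The interpolation error formula at zero now gives, for some $\lambda\in[0,\tau]$,
$$|p^{(s)}(\lambda)|\,m_1\cdots m_s\ge1-2s\sqrt{2r}\,\varepsilon\ge1/2 .$$
The Lagrange polynomials for the nodes $\alpha_j$ have all their zeros in $[\tau,1]$. So their $s$th derivatives at $\lambda$ alternate in sign with $j$, as do the values $t(\alpha_j)=\pm1$. The zeros of $t$ also lie in $[\tau,1]$. Hence
$$|p^{(s)}(\lambda)|\le\max_j|p(\alpha_j)|\;|t^{(s)}(\lambda)|\le\sqrt{2(k+1)}\,\varepsilon\,(k/\tau)^se^{k\gamma}.$$
The last two inequalities and (\ref{eq:mi}) give (\ref{eq:twice}).
\end{proof}

Fix $r$, $\tau$, $\varepsilon\le c_0r^{-10}$ and $0<\theta<\pi/2$, and let $\ell_1\to0$ with $n\ge M^{c_1}$. By (\ref{eq:main}), (\ref{eq:dcg}) and (\ref{eq:twice}), the worst-case cost of deflated CG is $(2+o(1))Q$. Neither $P_C$ nor $P_A$ does better.

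\subsection{Uninformative coarse space}
For $\theta=\pi/2$, the matrix $Z$ tells the algorithm nothing. The bound (\ref{eq:main}) is still sharp if $r\log n$ is small compared with $L$, because random vectors then serve as a coarse space. In very high dimension they no longer help, and the bound of Lemma \ref{le:AL} becomes optimal. We deduce this from the block Krylov simulation idea of Chewi et al.\ \cite{Chewi}.

\begin{theorem}\label{th:none}
Let $\theta=\pi/2$ and $\varepsilon\le r^{-3/2}/6$, and fix all parameters except $n$. Then, for all sufficiently large $n$,
$$\gamma Q=2\Delta+\log(1/\varepsilon)+O(r\log M).$$
\end{theorem}
\begin{proof}
The upper bound is (\ref{eq:dcg}). Let $k$ be the largest positive integer that violates (\ref{eq:twice}); if there is none, there is nothing to prove. In the notation of the last proof, put
$$A'=\mathrm{diag}(m_1,\dots,m_s,\ell_{s+1},\dots,\ell_r,\alpha_0,\dots,\alpha_k,H),$$
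where the entries of the diagonal matrix $H$ cycle through $k$ distinct values in $[\tau,1]$. Let $x_*'$ have energy $1/r$ at each $m_i$, energy $1/(k+1)$ at each $\alpha_j$, and no other components. Put $b'=A'x_*'$. Since (\ref{eq:values}) implies (\ref{eq:twice}), the relative energy distance from $x_*'$ to the Krylov space $\mathcal K_k(A',b')$ exceeds $\varepsilon$. This distance does not depend on $n$.

Let $A=WA'W^T$ and $b=Wb'$, with $W$ a Haar orthogonal matrix, and let $Z$ be fixed. Consider an algorithm with $k-1$ products, and regard its output $x$ as a $k$th query. Reveal the action of $W^T$ successively on $b$, the queries and the answers. Given what has been revealed, $W^T$ maps any new orthogonal query direction to a uniform unit vector in the orthogonal complement of the revealed images. That vector can be realized as the normalized projection of a fresh standard normal vector $g_j$. By induction,
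$$W^Tx\in\mathcal K_k(A',b')+\mathcal W,\qquad\mathcal W=\sum_{j=1}^k\mathcal K_k(A',g_j).$$

Let $n\to\infty$. By the law of large numbers, the Gram matrix of the vectors $n^{-1/2}A'^ig_j$, with $0\le i<k$ and $1\le j\le k$, converges in probability to a positive definite matrix. The first $r+k+1$ coordinates of these vectors tend to zero. Thus $\mathcal W$ becomes $A'$-orthogonal to $x_*'$ and to $\mathcal K_k(A',b')$. The probability of success therefore tends to zero, uniformly over algorithms, and $Q\ge k$ for large $n$.
\end{proof}

\section{Conclusion}
We determined the number of matrix-vector products needed to solve an SPD system with $r$ small eigenvalues from an approximate coarse space. Under the stated conditions on the tolerance and the dimension, and up to the additive term in (\ref{eq:main}), the $i$th small eigenvalue costs $\frac12\log(1+\tau\sin^2\theta/\ell_i)/\gamma$ products beyond the cost of exact deflation. Adaptive enlargement of the coarse space attains this cost. The deflation, coarse correction and adapted deflation preconditioners pay at least twice as much in the worst case.

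The analysis assumes exact arithmetic and counts only products with $A$. When $r\log\omega$ is comparable with $\Delta$, Theorem \ref{th:lower} and (\ref{eq:dcg}) locate the leading term within a factor of two. Its exact value in that range remains open.

\end{document}
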